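# Separation Theorem for Matrix Product State Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bond dimension of a pure Matrix Product State (MPS) is determined by the ranks of its cuts. We ask whether this principle survives when the MPS is followed by a sigmoid and used as a classifier, and we show that it fails exponentially. For every $k\ge2$ we construct a Boolean function of $n$ bits, computable in polynomial time, with two properties. However the bits are distributed among $k$ tensor nodes, bond dimension $5$ suffices to classify it, and across every bipartition rank $3$ suffices. Yet in every ordering of the bits, some division into $k+1$ consecutive nodes requires bond dimension $2^{\Omega(n)}$, even with arbitrary real weights. We also determine the largest possible gap between $k$ nodes and $n$ nodes, whose exponent is $n/(2k)$. Finally, we derive consequences for other tensor networks and for multiparty communication, and we show that cuts do control approximate classification when the input bits are independent.

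## 1 Introduction

### 1.1 Background

Much of the theory of Matrix Product States rests on one local-to-global principle. If a tensor has rank at most $\chi$ across each cut of a chain, then a single MPS of bond dimension $\chi$ represents it (Vidal, 2003; see also Nisan, 1991; Oseledets, 2011). This is why bipartite entanglement is the standard measure of what an MPS can do.

The same viewpoint was carried into machine learning together with the MPS classifier (Stoudenmire and Schwab, 2016). Tensor network models are compared through the ranks of their cuts (Cohen et al., 2016; Khrulkov et al., 2018), and entanglement is used to judge whether data suit such a model (Alexander et al., 2023).

Guo and Draper (2021) represented every Boolean function by a pure MPS, and proved universality for MPS with a sigmoidal activation. They also asked which structure matters most: the kernel dimension, the bond dimension, or the number of tensor nodes. Onaka et al. (2025) later compared exact MPS representations of Boolean functions with decision diagrams.

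A classifier only has to get signs right. The analogue of the Schmidt rank is then the *sign-rank* of a cut, the least rank of a real matrix with the required signs. Forster (2002) proved the first exponential sign-rank bounds for explicit functions. These give lower bounds for MPS classifiers and for the related probabilistic decision diagrams (Forster et al., 2001). All explicit exponential lower bounds that we know for these models come from a bipartition.

Bipartitions are known to lose information in neighbouring settings. Draisma et al. (2011) showed by counting that some three-party function has randomized communication complexity $\Omega(n)$, while each two-party coarsening costs $O(\log n)$. Part (2026) exhibits a gap between nonnegative tensor rank and the nonnegative ranks of the cuts. Neither result concerns classifiers with signed weights and no margin.

### 1.2 Our Contributions

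We show that the sigmoid turns the number of tensor nodes into a strict resource. For a pure MPS, the bipartitions determine the cost for any number of nodes. For a classifier, the step from $k$ to $k+1$ nodes can raise the bond dimension from $5$ to $2^{\Omega(n)}$, for every $k\ge2$ (Theorem 2). The upper bound holds for all groupings of the bits, and the lower bound holds for all orderings. The feature space is the same throughout, so the separation does not come from the kernel.

The functions are explicit. This matters because a function found by counting is hard for every small model, whereas ours has circuits, and hence neural networks, of polynomial size. Across any bipartition it is just an equality test.

The lower bound applies Forster's normalization at all nodes at once, and compares the positive inputs with a product distribution. For two nodes, this comparison is the argument of Alon et al. (2016) for regular matrices. The relations to which we apply it come from the mixing theorems of Gowers (2008) and Peluse (2019).

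Two shorter results complete the picture. Theorem 3 determines the largest possible gap, and Theorem 4 shows that approximate classification of independent inputs does not suffer from it.

### 1.3 Set-up of the MPS Classifier

Let $Z_1,\dots,Z_k$ be finite sets. An MPS with $k$ nodes and bond dimension $\chi$ is a function
$$\Psi(z_1,\dots,z_k)=A_1(z_1)A_2(z_2)\cdots A_k(z_k).$$
Here the $A_j(z_j)$ are real matrices with at most $\chi$ rows and columns, $A_1$ is a row, and $A_k$ is a column. When each node reads one bit $X$, this is the pure MPS of Guo and Draper with kernel $[X,1-X]$. A node may also read a group of bits through the tensor product of their kernels. We use the following form of the local-to-global principle.

**Fact 1** (Vidal, 2003; Oseledets, 2011). A real function on $Z_1\times\dots\times Z_k$ is an MPS of bond dimension $\chi$ if and only if, for every $j<k$, its matrix with rows $(z_1,\dots,z_j)$ and columns $(z_{j+1},\dots,z_k)$ has rank at most $\chi$.

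With a strictly increasing sigmoid $\sigma$, the predicted label is $1$ when $\sigma(\Psi)>\sigma(0)$. We therefore say that $\Psi$ *classifies* a Boolean function $f$ if
$$\Psi>0\ \text{ wherever } f=1,\qquad \Psi<0\ \text{ wherever } f=0.$$
A different threshold or tie-breaking rule costs one extra bond dimension. We place no bound on the weights and require no margin.

For $f:\{0,1\}^n\to\{0,1\}$ we consider two quantities.

- $\beta(f)$ is the least bond dimension of a classifier with one node per bit, in the **best** ordering of the bits.
- $\beta_k(f)$ is the least bond dimension of a classifier with $k$ nodes, for the **worst** ordered partition of the bits into $k$ groups. Groups need not be contiguous and may be empty.

Thus $\beta_2(f)$ is the largest sign-rank over all bipartitions. If classification is replaced by exact representation, Fact 1 gives $\beta\le\beta_2=\beta_3=\cdots$.

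From now on $k\ge2$ is fixed and $K=k+1$. Constants may depend on $k$.

## 2 Representation of Boolean Functions with $k$ Tensor Nodes

We build the function in three steps. We first choose a relation on $K$ symbols in which any two symbols determine the rest. We then encode it as a code over a fixed alphabet, and finally as a Boolean function.

### 2.1 Basic Relations

**Example 1** (Equality). For integer-valued functions $a$ and $b$, the relation $a(z_1)=b(z_2)$ is classified by $\frac12-(a(z_1)-b(z_2))^2$, which has rank at most $3$.

**Example 2** (Group multiplication). For a finite group $G$, let $\Gamma_G=\{(a,b,c):ab=c\}$. Any two entries determine the third. Each of the three bipartitions is therefore an equality test and has sign-rank at most $3$.

Call a relation *thin* if two distinct members agree in at most one coordinate. We need thin relations with $K$ coordinates.

Fix a prime $p$ and a rational number $0<\gamma\le1$, both to be chosen in Section 3.3. Let $m$ be large and $q=p^m$. Identify $\mathbb F_q$ with $\mathbb F_p^m$, and let $V$ be the subspace on which the first $\lfloor\gamma m/2\rfloor$ coordinates vanish. Its density $\alpha=|V|/q$ satisfies
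$$q^{-\gamma/2}\le\alpha\le p\,q^{-\gamma/2}.\tag{1}$$

Let $d_0<\dots<d_k$ be the first $K$ primes, and put
$$\pi(x,y)=(x+y^{d_0},\dots,x+y^{d_k})\in\mathbb F_q^K .$$
Two distinct pairs $(x,y)$ and $(x',y')$ *collide* if their images agree in at least two coordinates.

A *seed* is a pair $s=(a,b)\in\mathbb F_q^2$ with $a\neq0$. It defines
$$A_s=\{x:ax+b\in V\},\qquad |A_s|=\alpha q.$$
Let $G_s$ consist of those pairs in $A_s\times\mathbb F_q$ that collide with no other pair in $A_s\times\mathbb F_q$. Set $\Gamma_s=\pi(G_s)$.

**Lemma 1.** For every seed, $\pi$ is injective on $G_s$ and $\Gamma_s$ is thin. Given $s$ and $z$, membership of $z$ in $\Gamma_s$ is decidable in deterministic time polynomial in $m$. Moreover, with $t=K^2d_k$, some seed $s^*$ satisfies
$$|G_{s^*}|\ge(1-t\alpha)\,\alpha q^2.$$

*Proof.* The first assertion holds by construction.

Suppose that $(x',y')$ collides with $(x,y)$ in coordinates $i<j$. Then
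$$y'^{d_j}-y'^{d_i}=y^{d_j}-y^{d_i}.$$
This leaves at most $d_k$ choices of $y'$, and each determines $x'$. So a pair has at most $t$ colliding partners.

Every partner has $x'\ne x$. Otherwise $y'^{d_i}=y^{d_i}$ and $y'^{d_j}=y^{d_j}$, which forces $y'=y$ because $d_i$ and $d_j$ are coprime.

For a uniform seed and $x\ne x'$, the pair $(ax+b,ax'+b)$ is uniform among pairs of distinct elements. Hence $\Pr[x,x'\in A_s]\le\alpha^2$. The expected number of pairs removed from $A_s\times\mathbb F_q$ is at most $t\alpha^2q^2$, and this gives $s^*$.

To test membership, find the preimages of $z$ by solving $y^{d_1}-y^{d_0}=z_1-z_0$, and then list their partners. This only requires roots of polynomials of bounded degree. In fixed characteristic, constructing $\mathbb F_q$ and finding such roots take deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). $\square$

### 2.2 The $n$-Input Boolean Function

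Put $M=Km$ and $\eta=1/(2k^2K)$. A *colouring* is a map $\kappa:[M]\to\{0,\dots,k\}$ that takes each value exactly $m$ times. A *tag* is a pair $\theta=(\kappa,s)$ consisting of a colouring and a seed. Tags and field elements can both be written as binary strings of length $b_0M$, for a constant $b_0$.

We use an $\mathbb F_2$-linear map
$$\mathrm{Enc}:\{0,1\}^{b_0M}\to\Sigma^M,$$
with $\Sigma$ of constant size, under which distinct messages agree in at most $\eta M$ positions. Such maps can be constructed in polynomial time. Concatenating a Reed–Solomon code with a greedy inner code gives linear codes of positive rate and relative distance $1-\eta$ over a fixed field of characteristic two (Forney, 1966). Interleaving a constant number of copies gives the required message length.

Let $\Lambda=\Sigma^2$. For a tag $\theta=(\kappa,s)$ and any $z=(z_0,\dots,z_k)\in\mathbb F_q^K$, define a word $W(\theta,z)\in\Lambda^M$ by
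$$W(\theta,z)_i=\big(\mathrm{Enc}(\theta)_i,\ \mathrm{Enc}(z_{\kappa(i)})_i\big).$$
Our code is
$$\mathcal C=\{W(\theta,z):\ \theta=(\kappa,s)\text{ is a tag},\ z\in\Gamma_s\}.$$
All seeds occur in $\mathcal C$, so we never have to find $s^*$.

**Lemma 2.** The map $(\theta,z)\mapsto W(\theta,z)$ is injective. Distinct words of $\mathcal C$ agree in fewer than $M/k$ positions. Membership in $\mathcal C$ is decidable in polynomial time.

*Proof.* The first components of the word determine $\theta$. The second components then reveal $m>\eta M$ symbols of each $\mathrm{Enc}(z_j)$, which determine $z_j$. Both steps amount to solving linear systems. With Lemma 1, this proves the first and third assertions.

Words with different tags agree in at most $\eta M<M/k$ positions. For distinct words with the same tag, thinness shows that $z$ and $z'$ share at most one coordinate. The number of agreements is then at most
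$$m+K\eta M=M\Big(\frac1{k+1}+\frac1{2k^2}\Big)<\frac Mk .\qquad\square$$

To pass from letters to bits, we need a gadget of constant size. Its proof is the standard deletion argument for sparse hypergraphs (compare Erdős and Hajnal, 1966).

**Lemma 3.** There are a multiple $Q$ of $K$, a family $\mathcal D$ of $K$-element subsets of $[Q]$, and a labelling $h:\mathcal D\to\Lambda$ such that:

1. distinct members of $\mathcal D$ share at most one point;
2. every $U\subseteq[Q]$ with $|U|\ge Q/K$ contains a member of $\mathcal D$ with each label.

*Proof.* Let $R=8(2K)^K$, and let $Q$ be large. For each label, draw $RQ$ independent uniform $K$-subsets. Each lies in a given $U$ with probability at least $(2K)^{-K}$, so the expected number inside $U$ is at least $8Q$. By the Chernoff bound, the number is below $4Q$ with probability at most $e^{-Q}$. A union bound over the at most $2^Q|\Lambda|$ choices shows that, with probability tending to $1$, every $U$ contains at least $4Q$ drawn sets of every label.

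Two drawn sets share at least two points with probability at most $K^4/Q^2$. The expected number of such pairs is therefore bounded independently of $Q$. With probability tending to $1$ there are fewer than $Q$ of them. Delete both members of each such pair. This removes fewer than $2Q$ sets, so both properties hold. $\square$

**Definition.** Let $n=MQ=KQm$, and arrange the input $X\in\{0,1\}^n$ as an array with $M$ rows and $Q$ columns. Set $f_n(X)=1$ if and only if every row $i$ is the indicator vector of some $T_i\in\mathcal D$ and
$$\big(h(T_1),\dots,h(T_M)\big)\in\mathcal C .$$

By Lemma 2, $f_n$ is computable in deterministic polynomial time.

### 2.3 Constant Bond Dimension for Arbitrary Groupings

**Theorem 1.** The function $f_n$ satisfies $\beta_k(f_n)\le5$ and $\beta_2(f_n)\le3$.

*Proof.* Partition the cells of the array into groups $1,\dots,k$, and write $X_j$ for the bits of group $j$.

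*Claims.* Let $i$ be a row and $T\in\mathcal D$. Since $|T|=k+1$, some group contains at least two cells of $\{i\}\times T$. Call the first such group the *owner* of $(i,T)$. Group $j$ *claims* $(i,T)$ if it is the owner and its bits in row $i$ agree with the indicator vector of $T$.

The claims of group $j$ depend only on $X_j$. By Lemma 3, a group makes at most one claim per row. For the same reason, if row $i$ is the indicator of $T_i\in\mathcal D$, then there is exactly one claim in that row, namely $(i,T_i)$.

It follows that all rows are indicators of members of $\mathcal D$ if and only if
$$\#\{\text{claims in row }i\}=1\qquad\text{for every row } i,\tag{2}$$
$$\#\{\text{claims }(i,T)\text{ with }u\in T\}=X_{iu}\qquad\text{for every cell }(i,u).\tag{3}$$

*The leader.* Call group $j$ a *candidate* if it makes at least $M/k$ claims and some $w\in\mathcal C$ has $w_i=h(T)$ for all of its claims $(i,T)$. By Lemma 2 this word is unique, and we denote it by $w(X_j)$. The first candidate, if there is one, is the *leader* $\ell$. Consider the equations
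$$\#\{\text{claims }(i,T)\text{ with }h(T)=\lambda\}=\mathbf 1[w(X_\ell)_i=\lambda]\qquad(i\in[M],\ \lambda\in\Lambda).\tag{4}$$

Then $f_n(X)=1$ if and only if there is a leader and (2)–(4) hold. Indeed, if $f_n(X)=1$, there are $M$ claims, so some group is a candidate. By uniqueness, every candidate recovers the true word, and the equations hold. Conversely, the equations say that all rows are valid and that their labels form the word $w(X_\ell)\in\mathcal C$.

*The tensors.* Collect the differences between the two sides of (2)–(4) into an integer vector. It has the form
$$\Delta(X)=\sum_{j=1}^k\phi_j(X_j)-\psi_\ell(X_\ell),\tag{5}$$
where $\psi_\ell$ holds the right-hand sides of (4). Since $\Delta$ takes finitely many values, there is a real vector $\omega$ with $\omega\cdot\Delta\notin2\pi\mathbb Z$ whenever $\Delta\neq0$. Define complex matrices
$$B_j(X_j)=e^{\mathrm i\,\omega\cdot\phi_j(X_j)}\times
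\begin{cases}
\begin{bmatrix}0&e^{-\mathrm i\,\omega\cdot\psi_j(X_j)}\\0&1\end{bmatrix}&\text{if $j$ is a candidate},\\[3mm]
I_2&\text{otherwise}.
\end{cases}$$

The number $[1,0]\,B_1\cdots B_k\,[0,1]^{T}$ is $0$ if there is no leader, and is $e^{\mathrm i\,\omega\cdot\Delta(X)}$ otherwise. Its real part is a real MPS of bond dimension $4$. It equals $1$ when $f_n(X)=1$ and is smaller than $1$ otherwise. Subtracting a constant $\tau$ slightly below $1$ gives a classifier of bond dimension $5$.

*Two groups.* Here each group can decide alone whether it leads. Let group 1 lead if it is a candidate with at least $M/2$ claims. Let group 2 lead if it is a candidate with more than $M/2$ claims. On the right of (4), sum over all leaders.

Under (2) there is at most one leader, and if there is none then (4) fails. If $f_n(X)=1$, there is exactly one. Hence $f_n(X)=1$ if and only if $\Delta_1(X_1)+\Delta_2(X_2)=0$, for suitable integer vectors $\Delta_1,\Delta_2$. For suitable $\omega$ and $\tau$, the function $\cos(\omega\cdot\Delta_1+\omega\cdot\Delta_2)-\tau$ classifies $f_n$, and it has rank at most $3$. $\square$

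## 3 Exponential Cost of One More Tensor Node

### 3.1 Main Result and Techniques

**Theorem 2** (Main Theorem). For every $k\ge2$ there are $c>0$ and a polynomial-time computable family of Boolean functions $f_n$, defined for all large multiples $n$ of a constant, with the following properties.

1. $\beta_k(f_n)\le5$ and $\beta_2(f_n)\le3$.
2. Every ordering of the $n$ bits can be divided into $k+1$ consecutive groups so that every MPS classifier with these groups as nodes has bond dimension at least $2^{cn}$.

In particular, $\beta_{k+1}(f_n)\ge2^{cn}$ and $\beta(f_n)\ge2^{cn}$.

Part 1 is Theorem 1. It shows that no single cut can prove part 2, so we use a property that involves all nodes together.

A nonempty relation $\Gamma\subseteq Z_0\times\dots\times Z_k$ is *$\delta$-mixing* if
$$\Big|\mathop{\mathbb E}_{z\in\Gamma}\prod_{j=0}^kg_j(z_j)-\prod_{j=0}^k\mathop{\mathbb E}_{z_j\in Z_j}g_j(z_j)\Big|\le\delta$$
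for all functions $g_j:Z_j\to[-1,1]$. All averages are uniform.

We first show that a sparse mixing relation needs a large bond dimension. We then show that $\Gamma_{s^*}$ is mixing, and locate it inside $f_n$ for every ordering. We rely on two published results.

**Fact 2** (Forster, 2002, Theorem 4.1). Let $(v(z))_{z\in Z}$ be a finite family in $\mathbb R^D$ with $|Z|\ge D$, any $D$ of whose members are linearly independent. There is an invertible matrix $T$ such that the unit vectors $u(z)=Tv(z)/\|Tv(z)\|$ satisfy $\mathbb E_z\,u(z)u(z)^{T}=I/D$.

**Fact 3** (Peluse, 2019, Theorem 2.1). Let $P_0,\dots,P_k\in\mathbb Z[y]$ be linearly independent polynomials with zero constant term. There are $p_0,C,\gamma>0$ such that, whenever $\mathbb F_q$ has characteristic at least $p_0$, all functions $g,g_0,\dots,g_k:\mathbb F_q\to[-1,1]$ satisfy
$$\Big|\mathop{\mathbb E}_{x,y\in\mathbb F_q}g(x)\prod_{j=0}^kg_j(x+P_j(y))-\mathbb Eg\prod_{j=0}^k\mathbb Eg_j\Big|\le Cq^{-\gamma}.$$

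### 3.2 Normalization of All Tensor Nodes

**Lemma 4.** Let $\Gamma\subseteq Z_0\times\dots\times Z_k$ be $\delta$-mixing and have density $\rho$. If an MPS with $K$ nodes and bond dimension $\chi$ classifies the indicator of $\Gamma$, then
$$\chi^{3K}(\delta+2\rho)>1.$$

*Proof.* The matrices $A_j(z_j)$, for $z_j\in Z_j$, span a space of some dimension $D_j\le\min(\chi^2,|Z_j|)$. Choosing coordinates in these spaces, write
$$\Psi(z)=B\big(v_0(z_0),\dots,v_k(z_k)\big),$$
where $v_j(z_j)\in\mathbb R^{D_j}$ and $B$ is multilinear.

Classification imposes finitely many strict inequalities. We may therefore perturb each family $v_j$ into general position without changing any sign. Apply Fact 2 to each family, and absorb the inverse transformations into $B$. Normalizing the vectors only multiplies the output by positive numbers. We obtain a function
$$\Phi(z)=B'\big(u_0(z_0),\dots,u_k(z_k)\big)$$
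with the same signs as $\Psi$, in which $\|u_j\|=1$ and $\mathbb E\,u_ju_j^T=I/D_j$.

Put $D=\prod_jD_j\le\chi^{2K}$. Scale $B'$ so that the squares of its $D$ coefficients sum to $1$. The Cauchy–Schwarz inequality gives $|\Phi|\le1$. Under the uniform distribution on the full product, independence gives $\mathbb E\,\Phi^2=1/D$. Hence $\mathbb E|\Phi|\ge1/D$. Since $\Phi$ is negative off $\Gamma$,
$$\mathbb E\,\Phi=-\mathbb E|\Phi|+2\,\mathbb E[\Phi\mathbf 1_\Gamma]\le-\frac1D+2\rho.\tag{6}$$

On the other hand, $\Phi$ is a linear combination of products of coordinates of the $u_j$. These coordinates lie in $[-1,1]$, and the absolute values of the coefficients sum to at most $\sqrt D$. Mixing and positivity on $\Gamma$ give
$$\mathbb E\,\Phi\ge\mathop{\mathbb E}_{z\in\Gamma}\Phi(z)-\sqrt D\,\delta>-\sqrt D\,\delta.\tag{7}$$

By (6) and (7), $1/D<\sqrt D\,(\delta+2\rho)$. The claim follows from $D^{3/2}\le\chi^{3K}$. $\square$

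**Example 3** (Group multiplication, continued). Let $G$ be a nonabelian finite simple group, and let $d$ be the least dimension of a nontrivial complex representation. The relation $\Gamma_G$ is $d^{-1/2}$-mixing (Gowers, 2008; Babai et al., 2008), and its density is $1/|G|\le d^{-1/2}$. Lemma 4 gives $\chi>(d/9)^{1/18}$.

Conversely, take a nontrivial unitary representation $R$ of dimension $d$. It is faithful, so some unit vector $v$ has trivial stabilizer. For $\tau$ slightly below $1$,
$$\mathrm{Re}\,v^*R(a)R(b)R(c)^{-1}v-\tau$$
classifies $\Gamma_G$ with bond dimension $2d+1$. So the three-node bond dimension is polynomially equivalent to $d$, while every bipartition has sign-rank at most $3$.

### 3.3 Mixing of the Polynomial Relations

Apply Fact 3 with $P_j=y^{d_j}$. Decreasing $\gamma$ if necessary, assume that it is rational and at most $1$. Fix a prime $p\ge p_0$. These are the constants used in Section 2.

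**Lemma 5.** For large $m$, the relation $\Gamma_{s^*}$ has density at most $1/q$ and is $\delta$-mixing with $\delta=(C+2tp)\,q^{-\gamma/2}$.

*Proof.* The relation has at most $q^2$ elements and $K\ge3$, which gives the density bound.

Apply Fact 3 with $g=\mathbf 1_{A_{s^*}}$ and divide by $\alpha$. The average of $\prod_jg_j(x+y^{d_j})$ over $A_{s^*}\times\mathbb F_q$ is then within $Cq^{-\gamma}/\alpha$ of $\prod_j\mathbb Eg_j$.

By Lemma 1, passing to $G_{s^*}$ removes at most a fraction $t\alpha<1$ of the pairs. This changes the average by at most $2t\alpha$. Finally, $\pi$ is a bijection from $G_{s^*}$ to $\Gamma_{s^*}$, and (1) gives the stated value of $\delta$. $\square$

**Proof of Main Theorem 2.** It remains to prove part 2. Fix an ordering of the cells of the array.

*Step 1: dividing the chain.* We choose consecutive intervals $J_0,\dots,J_k$ and a colouring $\kappa$ by a moving-knife procedure (Dubins and Spanier, 1961). At stage $j$, start where the previous interval ended. Extend $J_j$ one cell at a time until exactly $m$ uncoloured rows have at least $Q/K$ cells in $J_j$. Give these rows the colour $j$.

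Each stage can be completed. At its start there are $(K-j)m\ge m$ uncoloured rows. Each has fewer than $Q/K$ cells in every earlier interval, so at least $Q-jQ/K\ge Q/K$ of its cells remain. Adding one cell raises the number of qualifying rows by at most one, so that number reaches exactly $m$.

After the last stage, extend $J_k$ to the end of the chain. Every row $i$ now has at least $Q/K$ cells in $J_{\kappa(i)}$.

*Step 2: embedding the relation.* By Lemma 3, for every row $i$ and label $\lambda$ we can choose $T_{i,\lambda}\in\mathcal D$ with
$$h(T_{i,\lambda})=\lambda,\qquad \{i\}\times T_{i,\lambda}\subseteq J_{\kappa(i)}.$$
Let $\theta=(\kappa,s^*)$. For $z\in\mathbb F_q^K$, let $X(z)$ be the array whose row $i$ is the indicator of $T_{i,W(\theta,z)_i}$.

A row of colour $j$ depends only on $z_j$ and vanishes outside $J_j$. Hence the bits of $X(z)$ in $J_j$ depend only on $z_j$. By the injectivity in Lemma 2,
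$$f_n(X(z))=1\iff z\in\Gamma_{s^*}.$$

*Step 3: the bound.* A classifier for $f_n$ with nodes $J_0,\dots,J_k$ thus gives a classifier for $\Gamma_{s^*}$ with the same bond dimension $\chi$. By Lemmas 4 and 5,
$$\chi^{3K}>\frac{q^{\gamma/2}}{C+2tp+2}.$$
Since $q=p^{n/(KQ)}$, this gives $\chi\ge2^{cn}$ for some $c>0$ and all large $n$.

Finally, multiplying the matrices inside each interval turns an $n$-node classifier into a $K$-node classifier without increasing the bond dimension. So $\beta(f_n)\ge2^{cn}$. $\square$

### 3.4 The Largest Possible Gap

The constant $c$ above is small. If explicitness is not required, the optimal exponent can be determined. The lower bound below uses sign-pattern counting, as Khavari and Rabusseau (2021) did for the VC dimension of tensor networks.

**Theorem 3.** Every Boolean function of $n$ bits satisfies
$$\beta(f)\le\beta_k(f)\,2^{\lceil n/k\rceil/2}.$$
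Conversely, let $0<\epsilon<1/(2k)$. For large $n$ there are a function $f$ with $\beta_k(f)\le2\lceil2/\epsilon\rceil+1$ and a nonempty set $S$ of inputs with the following property. Every $n$-node MPS of bond dimension at most $2^{(1/(2k)-\epsilon)n}$, in any ordering, misclassifies at least a third of $S$.

*Proof.* Take $k$ consecutive groups of at most $\lceil n/k\rceil$ bits, and a classifier $\Psi$ of bond dimension $\beta_k(f)$ for them. A cut that splits one group into $a$ and $b$ bits gives a matrix of rank at most $\beta_k(f)\,2^{\min(a,b)}$. Fact 1, applied to $\Psi$, proves the upper bound.

For the converse, let $r=\lceil2/\epsilon\rceil$, and draw $N=\lfloor2^{(1/k-\epsilon)n}\rfloor$ independent uniform inputs. A given assignment to at least $n/k$ bits is matched by more than $r$ of them with probability at most $2^{-\epsilon n(r+1)}<4^{-n}$. There are at most $3^n$ partial assignments. So there is a set $S$ with $N/r\le|S|\le N$ in which every such assignment has at most $r$ completions.

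Let $f$ be the indicator of any subset of $S$, and fix a partition into $k$ groups. Let $j$ be a largest group, and let $\nu$ be the integer whose binary digits are the bits outside it. List the values of $\nu$ at the positive completions of $X_j$ as $\mu_1(X_j),\dots,\mu_r(X_j)$, padding with $-1$. Then
$$\frac12-\prod_{l=1}^r\big(\nu-\mu_l(X_j)\big)^2$$
classifies $f$. Across any bond, this is a polynomial of degree at most $2r$ in the contribution to $\nu$ of the side not containing group $j$. Its coefficients depend only on the other side. By Fact 1, $\beta_k(f)\le2r+1$.

An $n$-node MPS of the stated bond dimension has $P\le2n\,2^{(1/k-2\epsilon)n}$ parameters. Its value at each input is a nonzero polynomial of degree $n$ in them. By a small perturbation, we may assume that it vanishes nowhere on $S$.

Warren (1968) showed that $|S|\ge P$ polynomials of degree $n$ in $P$ real variables have at most $(4en|S|/P)^P$ nowhere-zero sign patterns. Over all $n!$ orderings, this gives $2^{O(nP)}=2^{o(|S|)}$ patterns. Each is within Hamming distance $|S|/3$ of at most $2^{0.92|S|}$ labellings of $S$. Some labelling is therefore far from all of them. $\square$

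### 3.5 Relation to Other Tensor Networks and to Communication Protocols

Theorem 2 extends to several neighbouring models.

**Corollary 1.** The functions $f_n$ have the following properties.

1. Periodic MPS classifiers, and Born classifiers that compare $|\Psi_1|^2$ with $|\Psi_0|^2$ for complex MPS on a common chain, need bond dimension $2^{\Omega(n)}$.
2. Suppose a tensor network reads each bit once, at its own node, and its nodes can be ordered so that at most $w$ edges cross each cut. Then it needs bond dimension at least $2^{cn/w}$ to classify $f_n$.
3. Let $F=\sum_{l\le L}a_l\,\sigma(\Psi_l)$ be an activated MPS with logistic $\sigma$ and a common ordering. Suppose that $L$ and $\sum_l|a_l|$ are polynomial in $n$, and that $|\Psi_l|\le B$ with $1\le B\le n$. If $|F-f_n|\le1/3$ everywhere, the bond dimension is $2^{\Omega(n/(B\log n))}$.

*Proof.* The models in parts 1 and 2 are real open MPS of bond dimension at most $\chi^2$, $2\chi^2$ and $\chi^w$, respectively.

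For part 3, $\sigma$ is bounded and analytic on the strip $|\mathrm{Im}\,\zeta|\le\pi/2$. By Bernstein's approximation theorem, a polynomial $P$ of degree $d=O(B\log n)$ approximates it on $[-B,B]$ within $1/(12\sum_l|a_l|)$. Then $\sum_la_lP(\Psi_l)-\frac12$ classifies $f_n$, so $L(d+1)\chi^d+1\ge2^{cn}$. $\square$

In number-in-hand communication, each player sees one group of bits, and messages are public. An *unbounded-error* protocol uses private coins and must be correct on each input with probability greater than $1/2$.

**Corollary 2.** However the bits are divided among $k$ players, $f_n$ has a public-coin protocol with error at most $1/3$ and $O(1)$ communication. For a suitable division among $k+1$ players, every unbounded-error protocol needs $\Omega(n)$ bits.

*Proof.* The players announce whether they are candidates, and reject if nobody is. The entries of $\Delta$ in (5) have absolute value at most $k$. Fix a prime $p'>k$ and choose a public uniform vector modulo $p'$. Each player announces its inner product with their own part of $\Delta$, and they accept if the sum is zero modulo $p'$. The error is at most $1/p'\le1/3$.

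The acceptance probability of a private-coin protocol with $b$ bits is a sum of at most $2^b$ products of one-player functions. Subtracting $1/2$ gives a classifier of bond dimension at most $2^b+1$, and Theorem 2 applies. $\square$

Thus the randomized separation of Draisma et al. (2011) has an explicit counterpart for every number of players, with the lower bound holding even for unbounded error.

### 3.6 Independent Inputs

The hard inputs above have strongly correlated bits. The last theorem shows that correlation is necessary for hardness of approximation. It iterates the VC-dimension argument of Kremer et al. (1999) along the chain.

**Theorem 4.** Suppose that $f$ has sign-rank at most $r$ across each of the $n-1$ cuts of a chain. For every product distribution and every $0<\epsilon<1$, some MPS with entries in $\{0,1\}$ and bond dimension at most $e(r+1)(2en/\epsilon)^r$ equals $f$ with probability at least $1-\epsilon$.

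*Proof.* Let $\mathcal R_i$ be the family of functions obtained from $f$ by fixing its first $i$ bits. For $0<i<n$ these are homogeneous halfspaces in $r$ features, so the family has VC dimension at most $r$. By the packing bound of Haussler (1995), it contains a subset $N_i$ of size at most $e(r+1)(2en/\epsilon)^r$ such that every member of $\mathcal R_i$ differs from some member of $N_i$ with probability at most $\epsilon/n$.

Start with $g_0=f$. After reading $X_i$, for $i<n$, let $g_i$ be a nearest member of $N_i$ to $g_{i-1}(X_i,\cdot)\in\mathcal R_i$. Output $g_{n-1}(X_n)$. The unread bits are independent of the bits already read, so each replacement changes the eventual value with probability at most $\epsilon/n$. The transition matrices of this procedure form the required MPS. $\square$

## 4 Conclusion

The ranks of the cuts determine the size of a pure MPS, but the sign-ranks of the cuts do not bound the size of an MPS classifier. An efficiently computable function can be an equality test across every bipartition, and have bond dimension $5$ for every grouping into $k$ nodes, while one more node forces exponential bond dimension. No fixed number of parts therefore captures what an MPS classifier can represent. This bears on the question of Guo and Draper (2021): once the activation is present, the number of nodes is a resource in its own right, even with the kernel held fixed.

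Two questions remain open. Our explicit exponent is much smaller than the optimal exponent $1/(2k)$ of Theorem 3. Also, the explicit lower bound allows arbitrary weights for one sigmoid, but for sums of many sigmoids we have proved it only with bounded pre-activations and outer weights.
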